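\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,enumitem}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\pr{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\ind{\mathbf{1}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cU{\mathcal{U}}
\def\zmax{z_{\max}}
\def\norm#1{\left\|#1\right\|}

\title{Quasi-Polynomial Lower Bounds for Max-Affine Regression and Intersections of Halfspaces under Log-Concave Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
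We study max-affine regression with $k$ pieces in $\R^d$. For Gaussian covariates and separated slopes, this problem is now solvable in polynomial time. We show that no statistical query algorithm extends this guarantee to log-concave covariates. Even with noiseless responses and orthonormal slopes, such an algorithm needs exponentially many queries or tolerance $d^{-\Omega(\log k)}$. The same bound holds for weakly learning an intersection of $k$ halfspaces and for learning a sum of $k$ ReLUs. To our knowledge, these are the first superpolynomial lower bounds for realizable max-affine regression and realizable intersections of halfspaces under log-concave distributions. For any $\beta<1/2$, the hard design can be taken isotropic, $(1-k^{-\beta})$-strongly log-concave, and within $k^{-\beta}$ of the standard Gaussian in total variation. On these instances the exponent $\log k$ is of optimal order, and the threshold $1/2$ is sharp for recovering a relevant direction.
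\end{abstract}

\section{Introduction}
\label{sec:intro}
Many observed quantities are the largest of several linear scores. A worker reports the best of several wages, and a market records the short side of supply and demand. Estimating the scores without knowing which one was selected is the problem of max-affine regression. If we only observe whether the largest score exceeds a threshold, we obtain the classical problem of learning an intersection of halfspaces.

For Gaussian covariates, both problems have a well-developed algorithmic theory. \citet{ghosh2022} gave an algorithm for max-affine regression that is polynomial in the dimension $d$ and exponential in the number of pieces $k$. \citet{cdiz2023}, \citet{gm2024} and \citet{kmz2026} studied the related self-selection model with separated slopes. Recently, \citet{zhou2026} obtained a running time polynomial in both $d$ and $k$, in a setting that includes max-affine regression. For intersections of $k$ halfspaces and constant accuracy, \citet{kos2008} achieved time $d^{O(\log k)}$, and \citet{vempala2010b} improved this to $\mathrm{poly}(d,k)+k^{O(\log k)}$.

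Exact Gaussianity is a strong requirement, and log-concavity is its standard relaxation. Part of the theory is known to survive this relaxation. Local methods for max-affine regression converge under sub-Gaussian and anti-concentration conditions \citep{ghosh2020,kim2024}, provided that they are well initialized. Intersections of two origin-centered halfspaces are learnable in polynomial time under centered log-concave distributions \citep{klt2009}, and \citet{vempala2010a} learns intersections of $k$ halfspaces in time $d^{O(k)}$. These results leave open whether either problem can be solved under log-concave designs in time $\mathrm{poly}(d,k)$, or even in time $g(k)\,\mathrm{poly}(d)$ for some function $g$.

In this paper, we answer both questions in the negative for statistical query (SQ) algorithms. Our contributions are as follows:
\begin{enumerate}
\itemsep0em
\item We construct a strongly log-concave vector $z\in\R^k$, close to the standard Gaussian, whose first $\Omega(\log k)$ moments are exactly Gaussian \emph{conditionally on every value} of $\max\{b,z_1,\dots,z_k\}$.
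\item We deduce an SQ lower bound of $d^{\Omega(\log k)}$ for max-affine regression, intersections of halfspaces, and sums of ReLUs. The labels are noiseless and the slopes are orthonormal.
\item We show that $d^{O(\log k)}$ queries suffice on these instances. We also identify $k^{-1/2}$ as the distance from the Gaussian at which finding a relevant direction changes from easy to hard.
\end{enumerate}

Section \ref{sec:problem} describes the model. Section \ref{sec:main} states the main results and compares them with earlier work, and Section \ref{sec:sharp} gives the complementary upper bounds. The appendix contains the proofs of the main results.

\textbf{Notation:} We write $\gamma_n$ for the standard Gaussian law on $\R^n$ and for its density. In one dimension, $\varphi$ and $\Phi$ are the density and distribution function, and $\bar\Phi=1-\Phi$. For $z\in\R^k$ we set $\zmax=\max_j z_j$, and $t_+=\max\{t,0\}$. The Euclidean norm is $|\cdot|$, the operator norm is $\norm{\cdot}$, and the Frobenius norm is $\norm{\cdot}_F$. For a function, $\norm{\cdot}_q$ is the Gaussian $L^q$ norm. The orthonormal Hermite polynomials are $H_m$, and $H_\alpha(z)=\prod_iH_{\alpha_i}(z_i)$ has degree $|\alpha|=\sum_i\alpha_i$. A function or law is \emph{symmetric} if it is invariant under permutations of the coordinates. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Logarithms are natural.

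\section{Problem Formulation}
\label{sec:problem}
A covariate $x\in\R^d$ is drawn from an unknown design $\cD$, and its label is $f_U(x)$. Here $U=(u_1,\dots,u_k)\in\R^{d\times k}$ is unknown, $b\in\R$ is known, and $f_U$ has one of three forms:
\begin{align}
f_U(x)&=\max\{b,\ u_1^\top x,\dots,u_k^\top x\} &&\text{(max-affine regression)},\label{eq:max}\\
f_U(x)&=\ind\{u_j^\top x\le b\ \text{ for all } j\} &&\text{(intersection of halfspaces)},\label{eq:int}\\
f_U(x)&=\textstyle\sum_{j=1}^k(u_j^\top x-b)_+ &&\text{(sum of ReLUs)}.\label{eq:relu}
\end{align}
For prediction, the learner may output any measurable hypothesis $\hat f$. For estimation, we only ask for a unit vector $\hat v$ that is correlated with the span of the slopes. Recovering even one slope approximately would provide such a vector.

\subsection{Assumptions}
Since we prove lower bounds, stronger assumptions give stronger results.

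\begin{assumption}[Assumptions on the design]
\label{as:design}
For $\delta\in(0,1)$, we say that a law $\cD$ on $\R^n$ belongs to $\cG_n(\delta)$ if it has a density $e^{-V}$, with $V:\R^n\to\R\cup\{\infty\}$, such that
\begin{enumerate}[label=(\alph*)]
\itemsep0em
\item $\cD$ has mean zero and identity covariance;
\item $V(x)-(1-\delta)|x|^2/2$ is convex;
\item $e^{-V}\le(1+\delta)\gamma_n$ everywhere.
\end{enumerate}
\end{assumption}

Parts (a) and (b) say that the design is isotropic and strongly log-concave. It is therefore sub-Gaussian, and its one-dimensional marginals have bounded densities. Part (c) implies that $\cD$ is within $\delta$ of $\gamma_n$ in total variation. It also says that $\cD$ can be obtained from Gaussian data by discarding at most a $\delta$ fraction.

\begin{assumption}[Assumption on the slopes]
\label{as:slopes}
The vectors $u_1,\dots,u_k$ are orthonormal.
\end{assumption}

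Thus the slopes have equal norms, are well separated, and form a matrix of condition number one. We call such a matrix $U$ a \emph{frame}. A random frame is always drawn from the rotation-invariant law $\pi$.

\subsection{Statistical query algorithms}
\begin{definition}[\citealp{kearns1998}]
A statistical query is a Borel function $\phi:\R^d\times\R\to[-1,1]$. An oracle with tolerance $\tau$ answers it with any number within $\tau$ of $\E_{x\sim\cD}\,\phi(x,f_U(x))$. An SQ algorithm accesses the data only through such an oracle. It may be adaptive and randomized, and its computation is unrestricted.
\end{definition}

This model captures the usual implementations of spectral, tensor and gradient methods. Queries may depend on the label in an arbitrary way. A query about a noisy label becomes a query about $f_U(x)$ after averaging over the noise, so our lower bounds also hold with any independent additive noise.

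\section{Main Results}
\label{sec:main}
\subsection{Conditional moment matching}
We first state the construction behind the lower bound. It has two versions. Setup 1 is used for \eqref{eq:max} and \eqref{eq:int}, and Setup 2 for \eqref{eq:relu}.

\begin{theorem}
\label{thm:design}
Fix $\beta\in(0,1/2)$. There is $c_0>0$ such that the following holds for all sufficiently large $k$, with $\ell=\lfloor c_0\log k\rfloor$. In each of the two setups, there are $b>0$ and a symmetric density $p\in\cG_k(k^{-\beta})$ such that $z\sim p$ and $y=\max\{b,\zmax\}$ satisfy
\begin{equation}
\label{eq:match}
\E\{P(z)\mid y\}=\E_{\gamma_k}P\quad\text{almost surely, for every polynomial $P$ of degree at most $\ell$.}
\end{equation}
In Setup 1, moreover, $\pr(y=b)\le2\exp(-k^{c_0})$. In Setup 2, $y-b=\sum_j(z_j-b)_+$ almost surely.
\end{theorem}

The idea is as follows. Conditioning a Gaussian vector on $\zmax=t$ changes its low-degree moments by only about $k^{-1/2}$, because the index of the maximum remains unknown. We undo this change with a factor $h(z,t)$ that is close to one together with two derivatives. The resulting potential contains $-\log h(z,\zmax)$, which can have concave kinks where the maximizing index changes. We therefore add a small increasing penalty $\psi(t)$, which does not affect the conditional laws. Then $W(z,t)=\psi(t)-\log h(z,t)$ is nondecreasing in $t$, and
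\begin{equation}
\label{eq:key}
W(z,\zmax)=\max_{j}W(z,z_j).
\end{equation}
The selected index has disappeared from the right side. Each of the $k$ branches becomes strongly convex after adding $|z|^2/2$, and so does their maximum. Appendix \ref{app:design} gives the proof.

\subsection{Lower bound}
For a frame $U$, let $\cD_U$ be the law under which $U^\top x\sim p$ and the component of $x$ orthogonal to the columns of $U$ is an independent standard Gaussian. Then $\cD_U\in\cG_d(k^{-\beta})$.

\begin{theorem}
\label{thm:main}
Fix $\beta\in(0,1/2)$. There is $c>0$ such that the following holds for all sufficiently large $k$ and all $d\ge k^4$. For each of the models \eqref{eq:max}--\eqref{eq:relu}, there are a number $b$, designs $\cD_U\in\cG_d(k^{-\beta})$, and oracles with tolerance $d^{-c\log k}$ against which every SQ algorithm making at most $2^{d^{1/3}}$ queries fails in the following sense. With probability at least $1-2d^{-1/4}$ over a random frame $U$ and the randomness of the algorithm:
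\begin{enumerate}[label=(\alph*)]
\itemsep0em
\item in models \eqref{eq:max} and \eqref{eq:relu}, $\ \E_{\cD_U}(\hat f-f_U)^2\ge(1-1/d)\,\Var_{\cD_U}(f_U)$;
\item in model \eqref{eq:int}, $\ \pr_{\cD_U}(\hat f\ne f_U)\ge1/2-1/d$;
\item in all three models, $\ |U^\top\hat v|\le d^{-1/4}$.
\end{enumerate}
The variance in (a) is $\gtrsim1/\log k$ in model \eqref{eq:max} and at least $1/k$ in model \eqref{eq:relu}.
\end{theorem}

The constant piece in \eqref{eq:max} is rarely active, and it can be removed unless $d$ is extremely large.

\begin{corollary}
\label{cor:linear}
If also $d\le\exp(k^c)$, then Theorem \ref{thm:main} holds for $f_U(x)=\max_ju_j^\top x$, with conclusion (c) and with $\E_{\cD_U}(\hat f-f_U)^2\gtrsim1/\log k$ in place of (a).
\end{corollary}

\paragraph{Discussion of the result:}
The learner does essentially no better than a constant predictor, and it finds no relevant direction. Taking $d=k^4$ excludes SQ algorithms whose query count and inverse tolerance are polynomial in $d$, $k$ and the inverse accuracy. Fixing a large $k$ and letting $d\to\infty$ excludes complexity $g(k)d^{C}$, for every function $g$ and constant $C$. The function in Corollary \ref{cor:linear} satisfies the boundedness and separation conditions of \citet{gm2024} with both parameters equal to one. Thus a vanishing change in the design, which preserves isotropy and strong log-concavity, is enough to make their problem hard.

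\begin{remark}
The obstacle is computational. Model \eqref{eq:int} has VC dimension $O(dk\log k)$ \citep{blumer1989}. In the regression instances, each slope is active with probability at least $k^{-2}$, by symmetry and Lemma \ref{lem:regular}. Among $4(k+1)k^2d$ samples, each of the corresponding pieces therefore fits more than $(k+1)d$ points with high probability. Conversely, an affine function that fits this many points agrees with one of the $k+1$ true pieces at $d+1$ points in general position, and hence equals it. Exhaustive search thus recovers the slopes from polynomially many samples.
\end{remark}

\paragraph{Sketch of the proof of Theorem \ref{thm:main}}
We compare the data with a reference law $Q$, under which $x$ is Gaussian and independent of the label. There are three steps:
\begin{enumerate}[label=(\roman*)]
\itemsep0em
\item In Section \ref{app:i}, we use \eqref{eq:match} to bound the correlation between two instances in terms of $\norm{U^\top U'}^{\ell+1}$. We first smooth the instances, since noiseless labels make them singular with respect to $Q$.
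\item In Section \ref{app:ii}, we show that this bound has small high moments for random frames.
\item In Section \ref{app:iii}, we remove the smoothing and show that, for almost all frames, the oracle can answer every query according to $Q$.
\end{enumerate}

\subsection{Comparison with existing literature}
Realizable intersections of halfspaces are known to be hard without distributional assumptions \citep{ks2007,ks2009}. In particular, \citet{tiegel2024} proved an SQ bound of $d^{\Omega(k)}$. The designs in these works are discrete or arise from nonlinear feature maps, and they are not log-concave. Sub-Gaussianity alone is easier to handle, since it allows the Boolean cube.

The closest result to ours is that of \citet{hssv2022}, who proved a $d^{\tilde\Omega(\log k)}$ SQ bound for \emph{agnostic} learning of intersections under the Gaussian law. One of their proofs uses the small low-degree Hermite weight of a cube, and then alters the labels to remove that weight. This builds on the approximate resilience method of \citet{dftww2015}. We use the same small-weight phenomenon and also subtract a truncated low-degree polynomial. In our problem, however, the labels cannot be altered. The correction has to be placed in the design, has to work for a continuum of labels simultaneously, and has to preserve log-concavity.

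Deriving SQ bounds from moment matching is due to \citet{dks2017}, and the hidden-subspace version appears in \citet{dkpz2021}. \citet{dkrs2023} and \citet{dikr2025} removed the need for a finite $\chi^2$ divergence. Appendix \ref{app:main} is a self-contained argument of this type. The new ingredient is Theorem \ref{thm:design}.

For Gaussian inputs, nondegenerate ReLU networks with one hidden layer and biases can be learned in polynomial time \citep{atv2021}. Positive combinations without biases can be learned in time $\mathrm{poly}(d,k)$ at constant accuracy \citep{dk2025}. The lower bounds of \citet{goel2020} and \citet{dkkz2020} use output weights of both signs and apply to correlational queries. Our bound for \eqref{eq:relu} has unit output weights and applies to all queries.

\section{Sharpness}
\label{sec:sharp}
We first show that polynomial regression matches the exponent in Theorem \ref{thm:main}.

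\begin{proposition}
\label{prop:upper}
Fix $\varepsilon\in(0,1)$. On the instances of Theorem \ref{thm:main}, an SQ algorithm with $d^{O(\log k)}$ queries of tolerance $d^{-O(\log k)}$ achieves squared error at most $\varepsilon\Var(f_U)$ in models \eqref{eq:max} and \eqref{eq:relu}, and classification error at most $\varepsilon$ in model \eqref{eq:int}.
\end{proposition}
\begin{proof}
In the regression models, the label equals $F(x)=\max\{b,u_1^\top x,\dots,u_k^\top x\}$ up to a known constant, almost surely. The degree-$m$ Hermite truncation $F_m$ satisfies
\[
\norm{F-F_m}_2^2\le \frac{\E_{\gamma_d}|\nabla F|^2}{m}=\frac{\gamma_k(\zmax>b)}{m}\lesssim\frac{\log k}{m}\,\Var_{\cD_U}(F),
\]
where the last step is Lemma \ref{lem:regular}(b). An intersection of $k$ halfspaces has a polynomial approximation of degree $O(\log k/\varepsilon^2)$ with squared Gaussian error $\varepsilon/16$ \citep{kos2008}. Under $\cD_U$, these errors at most double.

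It therefore suffices to minimize the squared loss over polynomials of degree $m=O(\log k)$ and Gaussian norm $O(\sqrt{\log k})$, and to round the result in model \eqref{eq:int}. This convex quadratic program has $d^{O(m)}$ coefficients. Each is the mean of a function with second moment $2^{O(m)}\log k$, and can be estimated to the required accuracy by one truncated query.
\end{proof}

Next, we show that the range $\beta<1/2$ cannot be extended past $1/2$ in conclusion (c) for the max-affine instance.

\begin{proposition}
\label{prop:threshold}
Fix $\beta>1/2$ and let $\cD\in\cG_d(k^{-\beta})$. Consider model \eqref{eq:max} with a frame $U$ and $\gamma_k(\zmax>b)\ge1/2$. Then the unit vector $v$ in the direction of $\E_\cD\{xf_U(x)\}$ satisfies $|U^\top v|\to1$ as $k\to\infty$.
\end{proposition}
\begin{proof}
Gaussian integration by parts gives $\E_{\gamma_d}(xf_U)=k^{-1}\gamma_k(\zmax>b)\sum_ju_j$. This vector lies in the span of the slopes and has norm at least $1/(2\sqrt k)$. Let $w$ be the density of $\cD$ with respect to $\gamma_d$. Then $|w-1|\le1$ and $\norm{w-1}_1\le2k^{-\beta}$. For a unit vector $a$ and $q=\log k$, H\"older's inequality gives
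\[
\left|\E_{\gamma_d}\{(w-1)f_U\,a^\top x\}\right|\le(2k^{-\beta})^{1-1/q}\norm{f_U}_{2q}\norm{a^\top x}_{2q}\lesssim e^{\beta}k^{-\beta}\log k=o(k^{-1/2}).\qedhere
\]
\end{proof}
The vector in Proposition \ref{prop:threshold} can be estimated with $d$ truncated queries of inverse-polynomial tolerance.

\section{Conclusion}
We have shown that max-affine regression, intersections of halfspaces and sums of ReLUs have SQ complexity $d^{\Omega(\log k)}$ under log-concave designs. The bound holds with exact labels, orthonormal slopes and designs close to the Gaussian. The efficient Gaussian algorithms therefore depend on more than concentration, anti-concentration and convexity.

Several questions remain. Our bound concerns SQ algorithms, and we do not have a reduction from a cryptographic assumption. The hard design depends on the unknown frame, so the case of a known log-concave design is not covered. We also do not treat self-selection models with independent noise inside the maximum, where the response is not a noisy version of a single convex function.

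\begin{appendices}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
Throughout the appendix, $k$ is sufficiently large in terms of $\beta$. We use the following standard facts \citep{janson1997,indritz1961}.
\begin{enumerate}[label=(H\arabic*)]
\itemsep0em
\item $H_m'=\sqrt m\,H_{m-1}$ and $(H_{m-1}\varphi)'=-\sqrt m\,H_m\varphi$.
\item Mehler's formula: $\sum_m\rho^mH_m(t)^2=(1-\rho^2)^{-1/2}\exp\{\rho t^2/(1+\rho)\}$ for $\rho\in(0,1)$.
\item Cram\'er's inequality: $|H_m(t)|\le2e^{t^2/4}$ for all $m$ and $t$.
\item Hypercontractivity: $\norm{P}_q\le(q-1)^{m/2}\norm{P}_2$ if $q\ge2$ and $\deg P\le m$.
\end{enumerate}

Let $(z,y)$ be as in Theorem \ref{thm:design}, and let $A_y$ be the conditional law of $z$ given $y$. Define
\[
g_{y,m}=\sum_{|\alpha|=m}(\E_{A_y}H_\alpha)\,H_\alpha .
\]
Then $g_{y,0}=1$, and \eqref{eq:match} says that $g_{y,m}=0$ for $1\le m\le\ell$. We need a few further properties of the construction, which are verified in Appendix \ref{app:technical}.

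\begin{lemma}
\label{lem:regular}
In both setups, the following hold.
\begin{enumerate}[label=(\alph*)]
\itemsep0em
\item $y\in[b,2\sqrt{\log k}]$, the only atom of $y$ is $b$, and $\pr(y>b)\ge1/k$.
\item $\Var(y)\gtrsim\gamma_k(\zmax>b)/\log k$ and $\Var(y)\ge1/k$. In Setup 1, $\Var(y)\gtrsim1/\log k$.
\item $\E_y\norm{g_{y,m}}_2^2\le k^2$ for every $m$.
\item If $\rho\in(0,1)$, and $z\sim A_y$ and $\xi\sim\gamma_k$ are independent, then $\rho z+\sqrt{1-\rho^2}\,\xi$ has density $\sum_m\rho^mg_{y,m}\in L^2(\gamma_k)$ with respect to $\gamma_k$.
\end{enumerate}
\end{lemma}

Let $\pr_U$ be the law of $(x,y)$ when $x\sim\cD_U$ and $z=U^\top x$. Let $Q$ be the product of $\gamma_d$ and the law of $y$. This law does not depend on $U$.

\subsection{Proof of part (i)}
\label{app:i}
Let $\pr_U^\rho$ be the law of $(\rho x+\sqrt{1-\rho^2}\,\xi,\,y)$, where $(x,y)\sim\pr_U$ and $\xi\sim\gamma_d$ is independent. By Lemma \ref{lem:regular}(d), its density with respect to $Q$ is
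\[
R_U^\rho(x,y)=1+\sum_{m>\ell}\rho^mg_{y,m}(U^\top x).
\]

\begin{lemma}
\label{lem:corr}
Let $U,U'$ be frames with $\lambda=\norm{U^\top U'}<1$. For every $\rho\in(0,1)$,
\[
\left|\E_Q(R_U^\rho-1)(R_{U'}^\rho-1)\right|\le\kappa(U,U'):=2k^2\left(\frac{\lambda^2}{1-\lambda^2}\right)^{(\ell+1)/2}.
\]
\end{lemma}
\begin{proof}
Let $g$ and $g'$ be linear combinations of Hermite polynomials of degrees exactly $m$ and $m'$, respectively. These spaces and their norms are rotation invariant. To bound $\E_{\gamma_d}g(U^\top x)g'(U'^\top x)$, we may therefore assume that $U^\top U'$ is diagonal, with entries $\lambda_i\in[0,\lambda]$. In that case
\[
\E_{\gamma_d}H_\alpha(U^\top x)H_{\alpha'}(U'^\top x)=\ind\{\alpha=\alpha'\}\prod_i\lambda_i^{\alpha_i}.
\]
So the expectation vanishes when $m\ne m'$, and is otherwise at most $\lambda^m\norm{g}_2\norm{g'}_2$ in absolute value. By Lemma \ref{lem:regular}(c), the left side of the claim is at most
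\[
k^2\sum_{m>\ell}\lambda^m\le \frac{2k^2\lambda^{\ell+1}}{1-\lambda^2}\le\kappa(U,U').\qedhere
\]
\end{proof}

\subsection{Proof of part (ii)}
\label{app:ii}
\begin{lemma}
\label{lem:angle}
Let $d\ge k^4$ and $q=d^{1/3}$. For independent random frames, $(\E\,\kappa(U,U')^q)^{1/q}\le d^{-\ell/9}$.
\end{lemma}
\begin{proof}
By invariance, we may take $U'$ to consist of the first $k$ coordinate vectors, and the span of $U$ to be that of a $d\times k$ standard Gaussian matrix. Let $G_1$ be the first $k$ rows of this matrix and $G_2$ the remaining rows. Almost surely $\lambda<1$, and
\[
T:=\frac{\lambda^2}{1-\lambda^2}=\max_{v\ne0}\frac{|G_1v|^2}{|G_2v|^2}\le\norm{G_1}_F^2\ \mathrm{tr}\{(G_2^\top G_2)^{-1}\}.
\]
The two factors are independent. The first is $\chi^2_{k^2}$, and the second is a sum of $k$ variables, each distributed as $1/\chi^2_{d-2k+1}$. For a positive integer $j$, we have $\E(\chi_n^2)^j\le(n+2j)^j$, and $\E(\chi_n^2)^{-j}\le(n-2j)^{-j}$ when $n>2j$. With $j=\lfloor\sqrt d\rfloor$, Minkowski's inequality gives
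\[
(\E T^j)^{1/j}\le3\sqrt d\cdot\frac{k}{d/2}\le6d^{-1/4}.
\]
Since $q(\ell+1)/2\le j$, it follows that $(\E\kappa^q)^{1/q}\le2k^2(6d^{-1/4})^{(\ell+1)/2}$. This is at most $d^{-\ell/9}$ for large $k$.
\end{proof}

\subsection{Proof of part (iii)}
\label{app:iii}
\begin{proposition}
\label{prop:query}
Let $\tau_0=d^{-\ell/20}$ and $q=d^{1/3}$. For every query $\phi$,
\[
\pi\{U:|\E_{\pr_U}\phi-\E_Q\phi|>\tau_0\}\le2e^{-q}.
\]
\end{proposition}
\begin{proof}
Let $\cU=\{U:\E_{\pr_U}\phi-\E_Q\phi>\tau_0\}$, and assume that $\pi(\cU)>0$. Let $\pr_\cU$ and $\pr_\cU^\rho$ be the averages of $\pr_U$ and $\pr_U^\rho$ over $U\sim\pi(\cdot\mid\cU)$. Write $\norm{\cdot}_{\rm var}$ for the total mass of the absolute value of a signed measure. By the Cauchy--Schwarz inequality, Lemma \ref{lem:corr}, H\"older's inequality and Lemma \ref{lem:angle},
\[
\norm{\pr_\cU^\rho-Q}_{\rm var}^2\le\E\{\kappa(U,U')\mid U,U'\in\cU\}\le d^{-\ell/9}\,\pi(\cU)^{-2/q}.
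\]
As $\rho\uparrow1$, the law $\pr_\cU^\rho$ converges weakly to $\pr_\cU$. The norm $\norm{\cdot}_{\rm var}$ is a supremum of integrals of bounded continuous functions, so it is lower semicontinuous under this convergence. Hence
\[
d^{-\ell/10}=\tau_0^2\le\norm{\pr_\cU-Q}_{\rm var}^2\le d^{-\ell/9}\,\pi(\cU)^{-2/q}.
\]
This gives $\pi(\cU)\le d^{-\ell q/180}\le e^{-q}$. The same argument applies to $-\phi$.
\end{proof}

\subsubsection*{Main lower bound}
For model \eqref{eq:max}, use Setup 1, so that the label is $y$. For model \eqref{eq:relu}, use Setup 2, so that the label is $y-b$. For model \eqref{eq:int}, use Setup 1 and take as threshold a number $b'>b$ with $\pr(y\le b')=1/2$. It exists by Lemma \ref{lem:regular}(a), and the label is $\ind\{y\le b'\}$. In each case the label is a known function of $y$, so we may let the algorithm query $(x,y)$ directly.

Set $c=c_0/50$, so that $\tau_0\le d^{-c\log k}/2$. The oracle returns $\E_Q\phi$ whenever this is a valid answer, and returns the true mean otherwise. Fix the random seed of the algorithm and run it with the answers $\E_Q\phi$. This produces at most $2^q$ queries and outputs $\hat f,\hat v$, none of which depend on $U$.

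We append one more query. In the regression models, shift $\hat f$ so that it predicts $y$ and clip it to $[b,2\sqrt{\log k}]$, which can only reduce its error. Then append $(\hat f(x)-y)^2/(4\log k)$. In model \eqref{eq:int}, append the indicator that $\hat f(x)$ differs from the label. By Proposition \ref{prop:query}, outside a set of frames of probability $2(2^q+1)e^{-q}\le d^{-1/4}$, every one of these queries has $\pr_U$-mean within $\tau_0$ of its $Q$-mean. For such frames, the actual run coincides with the fixed run.

Under $Q$, the variables $x$ and $y$ are independent. Therefore
\[
\E_{\pr_U}(\hat f(x)-y)^2\ge\Var(y)-4\tau_0\log k\ge(1-1/d)\Var(y),
\]
where we used $\Var(y)\ge1/k$. Similarly, the classification error is at least $1/2-\tau_0\ge1/2-1/d$. Finally, $\E_U|U^\top\hat v|^2=k/d\le d^{-3/4}$ for the fixed vector $\hat v$. By Markov's inequality, $|U^\top\hat v|>d^{-1/4}$ has probability at most $d^{-1/4}$. Averaging over the seed proves (a)--(c), and the variance bounds are in Lemma \ref{lem:regular}(b). \qed

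\begin{proof}[Proof of Corollary \ref{cor:linear}]
Use Setup 1 and the same oracle rule. The labels $\zmax$ and $y$ differ with probability at most $2\exp(-k^{c_0})$. Replacing one by the other changes the mean of any query by at most $4\exp(-k^{c_0})$. This is at most $d^{-c\log k}/2$ when $d\le\exp(k^c)$, so the answers in the fixed run remain valid. The bound on $\hat v$ is unchanged. For prediction, use $|\hat f-\zmax|\ge|\max\{b,\hat f\}-y|$.
\end{proof}

\section{Proof of Theorem \ref{thm:design}}
\label{app:design}
We begin by fixing the parameters. Let
\[
\epsilon=\frac{1/2-\beta}{13},\qquad L=k^\epsilon,\qquad\Delta=\frac{L^2}{\sqrt k},\qquad\eta=L^{10}\Delta=\frac{k^{-\beta}}{L}.
\]
Choose $c_0>0$ so small that $784^{c_0\log k}\le L^{1/2}$ and $(32/\epsilon)^{4c_0\log k}\le L^{1/4}$. In particular $c_0\le\epsilon/2$. Applying (H2) with $\rho=\epsilon/32$ gives
\begin{equation}
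\label{eq:hermite}
H_m(t)^2\le2L^{1/4}L^{1/8}\le L^{1/2}\qquad\text{for } m\le4\ell,\ |t|\le2\sqrt{\log k}.
\end{equation}

Define $t_1,t_2,t_*$ as follows:
\begin{itemize}
\itemsep0em
\item \textbf{Setup 1:} $k\bar\Phi(t_1)=L^{1/2}$ and $t_2=t_*=2\sqrt{\log k}$.
\item \textbf{Setup 2:} $k\bar\Phi(t_1)=k^{-1/2}$, $t_2=t_1+1$ and $t_*=t_1$.
\end{itemize}
In both setups, put $b=t_1$ and $t_0=t_1-1$. Then $1\le t_0<t_1<t_2\le2\sqrt{\log k}$. The density will be supported on the convex set
\[
\cK=\{z:\ z_j\le t_2\ \text{for all } j,\quad z_i+z_j\le2t_*\ \text{for all } i\ne j\}.
\]
This set contains $\{\zmax\le t_*\}$, so $\gamma_k(\cK)\ge1-k^{-1/2}$ by a union bound. In Setup 1 the pair constraints are redundant. In Setup 2 they allow at most one coordinate to exceed $b$, which gives $y-b=\sum_j(z_j-b)_+$ on $\cK$.

Let $\mu_s$ be $\gamma_1$ conditioned on $(-\infty,s]$. For $t\in[t_0,t_2]$, put $s(t)=\min\{t,2t_*-t\}\in[t_0,t_2]$. Let $\nu_t$ be the law under which one uniformly chosen coordinate equals $t$ and the others are independent with law $\mu_{s(t)}$. Splitting according to the maximizing coordinate gives
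\begin{equation}
\label{eq:levels}
\ind\{z\in\cK,\ \zmax\ge t_0\}\,\gamma_k=\int_{t_0}^{t_2}k\varphi(t)\Phi(s(t))^{k-1}\,\nu_t\,dt.
\end{equation}
The function $s$ is continuous, and is affine with slope $\pm1$ on each of $[t_0,t_1]$ and $[t_1,t_2]$. All derivatives in $t$ are taken separately on the two sides of $t_1$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set
\[
\psi(t)=\eta(t-t_0)_++2\eta(t-t_1)_+,\qquad\omega(t)=e^{-\psi(t)}\{1-\chi(t-t_0)\}.
\]
Let $\nu_\circ$ be the probability law proportional to $\omega(\zmax)\gamma_k$. The function $\omega$ is nonincreasing, equals $1$ up to $t_0$, and vanishes from $t_1$ on. Hence $\nu_\circ$ is a mixture of the laws $\mu_s^{\otimes k}$ with $s\in[t_0,t_1]$.

We show that $\nu_t$ and $\nu_\circ$ have nearly Gaussian moments, correct each of them exactly, and then assemble the corrected laws.

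\subsection{Approximate moment matching}
For an orbit $O$ of multi-indices under coordinate permutations, let $S_O=|O|^{-1/2}\sum_{\alpha\in O}H_\alpha$. These polynomials form an orthonormal basis of the symmetric polynomials. Orbits correspond to integer partitions, so at most $2^m$ of them have degree at most $m$.

\begin{lemma}
\label{lem:approx}
Let $P$ be a symmetric polynomial of degree at most $4\ell$. For $t\in[t_0,t_2]$ and $j=0,1,2$,
\[
\left|\frac{d^j}{dt^j}\left(\E_{\nu_t}P-\E_{\gamma_k}P\right)\right|\le\Delta\norm{P}_2,
\qquad
\left|\E_{\nu_\circ}P-\E_{\gamma_k}P\right|\le\Delta\norm{P}_2 .
\]
\end{lemma}
\begin{proof}
Let $r=\varphi/\Phi$. For $s\in[t_0,t_2]$, the bound $\varphi(t_1)\le2t_1\bar\Phi(t_1)$ gives
\[
r(s)\le2\varphi(t_0)\le2e^{t_1}\varphi(t_1)\le4t_1e^{t_1}L^{1/2}/k .
\]
Since $r'(s)=-r(s)\{s+r(s)\}$ and $e^{t_1}=L^{o(1)}$, we obtain
\begin{equation}
\label{eq:r}
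|r|,\ |r'|,\ |r''|\le L^{1/2+o(1)}/k\qquad\text{on }[t_0,t_2].
\end{equation}
By (H1), $a_m(s):=\E_{\mu_s}H_m=-H_{m-1}(s)r(s)/\sqrt m$ for $m\ge1$. Combining (H1), \eqref{eq:hermite} and \eqref{eq:r}, we see that for $1\le m\le4\ell$ the functions $a_m$ and $H_m/k$, and their first two derivatives, are bounded by $L/k$ on $[t_0,t_2]$.

Suppose that $|\alpha|\le4\ell$ and that the support $I$ of $\alpha$ has size $n\ge1$. Conditioning on the coordinate that equals $t$,
\[
\E_{\nu_t}H_\alpha=\frac{k-n}{k}\prod_{i\in I}a_{\alpha_i}(s(t))+\sum_{i\in I}\frac{H_{\alpha_i}(t)}{k}\prod_{i'\in I\setminus\{i\}}a_{\alpha_{i'}}(s(t)).
\]
This expression and its first two derivatives are bounded by $(n+1)n^2(L/k)^n$. The orbit $O$ of $\alpha$ has at most $k^n$ elements, and $\E_{\nu_t}S_O=|O|^{1/2}\E_{\nu_t}H_\alpha$. Thus
\[
\left|\frac{d^j}{dt^j}\E_{\nu_t}S_O\right|\le(n+1)n^2\left(\frac{L}{\sqrt k}\right)^n\le\frac{2L}{\sqrt k}.
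\]
Since $\E_{\mu_s^{\otimes k}}H_\alpha=\prod_{i\in I}a_{\alpha_i}(s)$, the same bound holds for $|\E_{\nu_\circ}S_O|$. Now expand $P$ in the basis $(S_O)$ and apply the Cauchy--Schwarz inequality. The claim follows because $4^\ell\cdot2L/\sqrt k\le\Delta$.
\end{proof}

\subsection{Exact moment matching}
Let $S(z)$ be the vector of all $S_O(z)$ of degree at most $\ell$, including the constant $1$. We need to truncate $S$ without creating large derivatives. For this purpose, define
\[
N(z)=\sum_{O:\,\deg S_O\le\ell}\ \sum_{j=0}^{\ell}\frac{\norm{\nabla^jS_O(z)}_F^2}{j!},\qquad\zeta(z)=1-\chi\left(\frac{N(z)}{L}-1\right),
\]
and put $B=\zeta S$ and $\Gamma=\zeta SS^\top$. These functions are smooth and symmetric. Because $N$ contains derivatives of all orders, it controls its own derivatives.

\begin{lemma}
\label{lem:cutoff}
For every unit vector $v$ and $j=0,1,2$, we have $|\partial_v^jB|\le L$ and $\norm{\partial_v^j\Gamma}\le L^2$ on $\R^k$. Moreover, $\E_\nu\Gamma\succeq I/2$ for $\nu=\nu_\circ$ and for $\nu=\nu_t$ with $t\in[t_0,t_2]$.
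\end{lemma}
\begin{proof}
Let $J(z)$ be the vector of all entries of the tensors $\nabla^jS_O(z)/\sqrt{j!}$, so that $N=|J|^2$. We have $\norm{\partial_v\nabla^jS_O}_F\le\norm{\nabla^{j+1}S_O}_F$, and derivatives of order above $\ell$ vanish. Shifting the index $j$ therefore gives $|\partial_vJ|^2\le\ell N$ and $|\partial_v^2J|^2\le\ell^2N$. It follows that
\[
|\partial_vN|\le2\sqrt\ell\,N,\qquad|\partial_v^2N|\le4\ell N.
\]
On the support of $\zeta$ we have $N\le2L$. There, $|\partial_v^j\zeta|\lesssim\ell$ and $|\partial_v^jS|^2\le2N\le4L$ for $j\le2$. The product rule gives $|\partial_v^jB|\lesssim\ell\sqrt L$ and $\norm{\partial_v^j\Gamma}\lesssim\ell L$, which proves the first claim.

If $S_O$ has degree $m$, then (H1) gives $\E_{\gamma_k}\norm{\nabla^jS_O}_F^2/j!=\binom mj$. Hence $\E_{\gamma_k}N\le4^\ell$. By (H4),
\[
\norm{N}_4\le\sum_i\norm{J_i}_8^2\le7^\ell\,\E_{\gamma_k}N\le28^\ell.
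\]
The polynomial $N^2$ is symmetric and has degree at most $4\ell$. Lemma \ref{lem:approx} thus yields
\[
\E_\nu N^2\le(1+\Delta)\norm{N}_4^2\le2\cdot784^\ell\le2L^{1/2}.
\]
Let $a$ be a unit vector and $P=a^\top S$. Then $\norm{P}_2=1$, and $\norm{P^2}_2\le3^\ell$ by (H4). Also $P^2\le N$ and $1-\zeta\le N/L$. Applying Lemma \ref{lem:approx} to $P^2$,
\[
a^\top(\E_\nu\Gamma)a=\E_\nu P^2-\E_\nu(1-\zeta)P^2\ge1-3^\ell\Delta-2L^{-1/2}\ge\tfrac12.\qedhere
\]
\end{proof}

Let $G(t)=\E_{\nu_t}\Gamma$ and $e(t)=\E_{\gamma_k}S-\E_{\nu_t}S$. We can now define
\[
\theta(t)=G(t)^{-1}e(t),\qquad\theta_\circ=(\E_{\nu_\circ}\Gamma)^{-1}(\E_{\gamma_k}S-\E_{\nu_\circ}S).
\]

\begin{lemma}
\label{lem:theta}
The function $\theta$ is continuous on $[t_0,t_2]$, and is $C^2$ on each of $[t_0,t_1]$ and $[t_1,t_2]$. Moreover, $|\theta_\circ|$, $|\theta|$, $|\theta'|$ and $|\theta''|$ are all $\lesssim L^8\Delta$.
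\end{lemma}
\begin{proof}
Let $g$ be smooth and symmetric in its last $k-1$ arguments, with $g$ and $\nabla g$ bounded. For $n\ge1$, write
\[
M_ng=\E\,g(t,s(t),\dots,s(t),Z_{n+1},\dots,Z_k),
\]
where the $Z_i$ are independent with law $\mu_{s(t)}$. In one variable, $\frac{d}{ds}\E_{\mu_s}f=r(s)\{f(s)-\E_{\mu_s}f\}$. Consequently,
\begin{equation}
\label{eq:diff}
\frac{d}{dt}M_ng=M_n\Big(\partial_1g+s'(t)\sum_{i=2}^n\partial_ig\Big)+s'(t)(k-n)\,r(s(t))\,(M_{n+1}g-M_ng).
\end{equation}
By symmetry, $G=M_1\Gamma$. By \eqref{eq:r}, both $k|r|$ and $k|r'|$ are at most $L$. So \eqref{eq:diff} and Lemma \ref{lem:cutoff} show that the derivatives of $M_1\Gamma$, $M_2\Gamma$ and $M_1\partial_1\Gamma$ have norm at most $4L^3$. Differentiating the formula for $G'$ once more gives $\norm{G''}\le4L^3+2L^3+8L^4$. In particular, $\norm{G'}\le L^4$ and $\norm{G''}\le L^5$.

Lemma \ref{lem:approx}, applied to $a^\top S$ for unit vectors $a$, gives $|e|,|e'|,|e''|\le\Delta$. Since $\norm{G^{-1}}\le2$, we get $|\theta|\le2\Delta$, and likewise $|\theta_\circ|\le2\Delta$. The remaining bounds follow from
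\[
\theta'=G^{-1}(e'-G'\theta),\qquad\theta''=G^{-1}(e''-2G'\theta'-G''\theta).
\]
Continuity at $t_1$ follows from that of $s$.
\end{proof}

Define the corrected measures
\[
\tilde\nu_t=\{1+\theta(t)^\top B\}\,\nu_t,\qquad\tilde\nu_\circ=\{1+\theta_\circ^\top B\}\,\nu_\circ.
\]
They are nonnegative, since $L^9\Delta\to0$. By construction,
\[
\int S\,d\tilde\nu_t=\E_{\nu_t}S+G(t)\theta(t)=\E_{\gamma_k}S,
\]
and the same holds for $\tilde\nu_\circ$. As $S$ contains the constant $1$, these are probability laws. They are symmetric, so the mean of any polynomial equals the mean of its symmetrization. Hence
\begin{equation}
\label{eq:exact}
\E_{\tilde\nu_t}P=\E_{\tilde\nu_\circ}P=\E_{\gamma_k}P\qquad\text{whenever }\deg P\le\ell.
\end{equation}

\subsection{The log-concave density}
For $t\le t_2$, let
\[
\bar\theta(t)=\chi(t-t_0)\theta(t)+\{1-\chi(t-t_0)\}\theta_\circ,
\]
with $\bar\theta(t)=\theta_\circ$ for $t\le t_0$. Set
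\[
h(z,t)=1+\bar\theta(t)^\top B(z),\qquad W(z,t)=\psi(t)-\log h(z,t).
\]
The density in Theorem \ref{thm:design} is
\begin{equation}
\label{eq:p}
p(z)=Z^{-1}\,\gamma_k(z)\,e^{-W(z,\zmax)}\,\ind\{z\in\cK\},
\end{equation}
where $Z$ is the normalizing constant. It is clearly symmetric.

The function $h$ is continuous, and is $C^2$ on each side of the hyperplane $t=t_1$. By Lemmas \ref{lem:cutoff} and \ref{lem:theta}, $h-1$ and its first two directional derivatives in $(z,t)$ are $\lesssim L^9\Delta=\eta/L$ in absolute value. Therefore, on each side,
\begin{equation}
\label{eq:logh}
|\log h|\le\eta,\qquad|\nabla\log h|\le\eta,\qquad\norm{\nabla^2\log h}\le\eta.
\end{equation}

\paragraph{Strong log-concavity:}
We claim that $W(z,t)+\eta(|z|^2+t^2)/2$ is convex on $\R^k\times(-\infty,t_2]$. By \eqref{eq:logh} and the convexity of $\psi$, it is convex on each side of $t=t_1$. Across this hyperplane, the derivatives in $z$ are continuous. The derivative $\partial_t\log h$ jumps by at most $2\eta$, while $\psi'$ jumps upward by $2\eta$. The derivative along any crossing segment thus has a nonnegative jump, which proves the claim.

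Now substitute $t=z_j$ and add the convex function $\eta(|z|^2-z_j^2)/2$. This shows that $W(z,z_j)+\eta|z|^2$ is convex on $\cK$ for every $j$. The function $W(z,\cdot)$ is constant for $t\le t_0$. It is nondecreasing for $t\ge t_0$, because there $\psi'\ge\eta\ge\partial_t\log h$. So \eqref{eq:key} holds, and on $\cK$,
\[
-\log p(z)-\frac{1-2\eta}{2}|z|^2=\text{const}+\max_j\left\{W(z,z_j)+\eta|z|^2\right\}.
\]
The right side is convex. Since $\cK$ is convex and $2\eta\le k^{-\beta}$, Assumption \ref{as:design}(b) holds.

\paragraph{Closeness to the Gaussian:}
We have $|W|\le4\eta t_2$ and $\gamma_k(\cK)\ge1-k^{-1/2}$. Both $\eta t_2$ and $k^{-1/2}$ are $o(k^{-\beta})$. Hence, on $\cK$,
\begin{equation}
\label{eq:ratio}
\frac12\le e^{-8\eta t_2}\le\frac{p}{\gamma_k}\le\frac{e^{8\eta t_2}}{1-k^{-1/2}}\le1+k^{-\beta}.
\end{equation}
This is Assumption \ref{as:design}(c). In Setup 1, it also gives
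\[
\pr(y=b)\le2\Phi(t_1)^k\le2\exp(-L^{1/2})\le2\exp(-k^{c_0}).
\]

\paragraph{Conditional moments:}
Insert the definition of $\bar\theta$ into \eqref{eq:p} and use \eqref{eq:levels}. As measures,
\begin{equation}
\label{eq:mixture}
Zp=\{\E_{\gamma_k}\omega(\zmax)\}\,\tilde\nu_\circ+\int_{t_0}^{t_2}e^{-\psi(t)}\chi(t-t_0)\,k\varphi(t)\Phi(s(t))^{k-1}\,\tilde\nu_t\,dt.
\end{equation}
The law $\tilde\nu_t$ is supported on $\{\zmax=t\}$, and $\tilde\nu_\circ$ is supported on $\{\zmax\le b\}$. Given $y=t>b$, the law of $z$ is therefore $\tilde\nu_t$. Given $y=b$, it is a mixture of $\tilde\nu_\circ$ and the laws $\tilde\nu_t$ with $t\le b$. Thus \eqref{eq:exact} implies \eqref{eq:match}. Since $\ell\ge2$, averaging over $y$ gives Assumption \ref{as:design}(a). This completes the proof. \qed

\section{Technical lemmas}
\label{app:technical}
\subsection{Proof of Lemma \ref{lem:regular}(a) and (b)}
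The range of $y$ and the absence of other atoms follow from \eqref{eq:mixture}.

In Setup 1, $\pr(y>b)\to1$. By \eqref{eq:ratio}, the total variation distance between the law of $y$ and the Gaussian law of $\zmax$ tends to zero. After centering and multiplication by $\sqrt{2\log k}$, the latter converges to the Gumbel law. Variance is lower semicontinuous under weak convergence, so $\Var(y)\gtrsim1/\log k$.

In Setup 2, $\gamma_k(\zmax>b)\le k^{-1/2}$, and so $\pr(y=b)\ge1/2$. Also $k\bar\Phi(t_0)\le k\varphi(t_0)\le2t_1e^{t_1}k^{-1/2}\to0$, which gives $\Phi(s(t))^{k-1}\ge1/2$. By \eqref{eq:levels} and \eqref{eq:ratio},
\[
\pr(y\ge b+1/b)\ge\frac k4\int_{b+1/b}^{b+2/b}\varphi(t)\,dt\gtrsim\frac{k\varphi(b)}{b}\ge k\bar\Phi(b)=k^{-1/2}.
\]
Hence $\pr(y>b)\ge1/k$ and $\Var(y)\gtrsim k^{-1/2}/\log k$. The stated bounds follow in both setups. \qed

\subsection{Proof of Lemma \ref{lem:regular}(c) and (d)}
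Let $p_b=\pr(y=b)>0$. By \eqref{eq:ratio}, the law $A_b$ has density at most $2/p_b$ with respect to $\gamma_k$. This density has mean one, so its squared $L^2$ norm is at most $2/p_b$. The atom therefore contributes at most $2$ to $\E_y\norm{g_{y,m}}_2^2$.

For $t>b$, the law $A_t=\tilde\nu_t$ is the average of $k$ permuted copies of $\delta_t\otimes(w_t\gamma_{k-1})$. Here $\delta_t$ is the point mass at $t$, and $w_t$ is a probability density with respect to $\gamma_{k-1}$. Since $h\le2$, we have $w_t\le2\Phi(s(t))^{-(k-1)}$, and so $\norm{w_t}_2^2\le2\Phi(s(t))^{-(k-1)}$. Let $w_{t,j}$ be the degree-$j$ Hermite component of $w_t$. By convexity of the squared norm and (H3),
\[
\norm{g_{t,m}}_2^2\le\sum_{i=0}^mH_i(t)^2\norm{w_{t,m-i}}_2^2\le8e^{t^2/2}\,\Phi(s(t))^{-(k-1)}.
\]
On $(b,t_2]$, the density of $y$ is at most $2k\varphi(t)\Phi(s(t))^{k-1}$. Thus $\E_y\norm{g_{y,m}}_2^2\le2+16kt_2\le k^2$, which is (c).

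For (d), the map $z\mapsto\rho z+\sqrt{1-\rho^2}\,\xi$ acts on densities as the Ornstein--Uhlenbeck operator, which is a contraction on $L^2$. It sends $\delta_t$ to a Gaussian law of variance $1-\rho^2$, whose density with respect to $\gamma_1$ is bounded. By the descriptions of $A_b$ and $A_t$ above, the smoothed law therefore has a density in $L^2(\gamma_k)$. Its Hermite coefficients are $\rho^{|\alpha|}\E_{A_y}H_\alpha$, which proves (d). \qed

\end{appendices}
\end{document}
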